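# Fixed Kernels as Low-Pass Filters: Exact Separation Exponents for Integral Probability Metrics and Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

Domingo-Enrich and Mroueh showed that, on high-dimensional spheres, the fixed-kernel ($\mathcal F_2$) integral probability metric (IPM) and Stein discrepancy can be exponentially smaller than their feature-learning ($\mathcal F_1$) versions. We find the exact exponent of the largest possible separation. For the ReLU, consider pairs of distributions on $\mathbb S^{d-1}$ whose $\mathcal F_1$ IPM is at least $\varepsilon$. Their smallest possible $\mathcal F_2$ IPM is $d^{-1/2}e^{-I_d(\beta/\varepsilon)}$, up to a factor polynomial in $1/\varepsilon$ and uniform in $d$. Here $\beta=0.28016\ldots$ is Bernstein's constant and

$$I_d(\xi)=\frac\xi2\arctan\frac d\xi+\frac d4\log\Big(1+\frac{\xi^2}{d^2}\Big).$$

No bounded kernel has a better exponent. The same function governs Stein discrepancies, with $\beta/2$ in place of $\beta$, and to leading order the max-sliced Wasserstein distance, with $\pi$. These results follow from one principle, valid for all Lipschitz ridge functions: at resolution $e^{-I_d(\xi)}$, the best fixed kernel sees the frequencies below $\xi$ in the Mercator coordinate $\operatorname{artanh}\langle\theta,x\rangle$, and no others.

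## 1 Introduction

The discriminator of a generative model can learn its features, or it can use a kernel chosen in advance. Experiments favor the first option, both for moment matching (Li et al., 2017) and for Stein discrepancies (Grathwohl et al., 2020).

Domingo-Enrich and Mroueh (2021), henceforth DM, gave a theoretical account of this using the two-layer network spaces $\mathcal F_1$ and $\mathcal F_2$ of Bach (2017). If two densities on $\mathbb S^{d-1}$ differ by a Legendre harmonic of degree proportional to $d$, their $\mathcal F_1$ IPM is exponentially larger than their $\mathcal F_2$ IPM. DM attributed the gap to high-frequency differences and asked for a more general theory.

A large ratio is useful only when the feature-learning metric is itself large enough to measure. We therefore require that metric to be at least $\varepsilon$, and ask how small a fixed-kernel metric can be. Our contributions are the following.

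1. We identify the relevant notion of frequency. The part of a ridge function $f(\langle\theta,x\rangle)$ that fixed kernels miss is measured by the distance from $f\circ\tanh$ to the band-limited functions on the line (Theorem 1).
2. We determine the optimal separation between the $\mathcal F_1$ and $\mathcal F_2$ IPMs, including the constant in the exponent, for every positive integer power of the ReLU. The construction defeats every bounded kernel, and $\mathcal F_2$ matches it (Theorem 2).
3. We do the same for Stein discrepancies between distributions whose scores differ by at most one (Theorem 3).
4. We find the exact leading exponent with which a fixed kernel can control the max-sliced Wasserstein distance (Theorem 4).

Our bounds leave a factor polynomial in $1/\varepsilon$ undetermined. They give the leading term of the exponent whenever $d\to\infty$ and $\varepsilon\to0$, at any relative speed. They are not sharp for bounded $d$.

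## 2 Related work

The closest work after DM is Domingo-Enrich (2022). It constructs distributions on $\mathbb R^d$ whose two-layer IPM is $\Omega(1/(d\log d))$ and whose maximum mean discrepancy (MMD) is exponentially small for one random-feature kernel. Neither paper shows that its separation is optimal. Spiky spherical harmonics also underlie the hardness of uniform recovery in Dong and Ma (2023). Yehudai and Shamir (2019) and Wu and Long (2022) separate a neuron from linear methods in $L^2$ of a fixed input distribution.

In the other direction, Goel et al. (2017), following Shalev-Shwartz et al. (2011), approximate a ReLU neuron uniformly to error $\varepsilon$ with kernel norm $2^{O(1/\varepsilon)}$. Daniely et al. (2014) prove lower bounds against all kernels for learning halfspaces with a margin. We borrow their devices of lifting a one-dimensional measure to the sphere and averaging the kernel over rotations. We know of no earlier determination of the constant in the exponent for the problems studied here.

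Turning a best-approximation problem into a pair of distributions by duality is standard in statistics, and Cai and Low (2011) meet Bernstein's constant this way. Fourier transforms of Jacobi polynomials in $\tanh s$ are known to involve continuous Hahn polynomials (Koelink, 1996), and Lemma 3 is a version of that fact. It also reflects the conformal invariance of the logarithmic energy on the sphere (Beckner, 1993), which suggested the coordinate.

Sharp comparisons of the sliced and max-sliced distances with the full Wasserstein distance appear in Carlier et al. (2025) and Niles-Weed and Shkrob (2026). They concern Hölder exponents in a fixed dimension.

## 3 Framework

### 3.1 Notation

Throughout, $d\ge5$, $\tau$ is the uniform probability measure on $\mathbb S^{d-1}$, and $\sigma(t)=(t)_+^\alpha$ for an integer $\alpha\ge1$. The positive constants $c,C,\varepsilon_0$ depend only on $\alpha$ and on any subscripts, never on $d$. We write $\hat u(\omega)=\int u(s)e^{-i\omega s}ds$. The norm $\|\rho\|_{\rm TV}$ is the total mass of $|\rho|$. The Legendre polynomial of degree $k$ in dimension $d$ is $P_k$, with $P_k(1)=1$, and $N_k=\frac{(2k+d-2)(k+d-3)!}{k!(d-2)!}$.

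### 3.2 Fixed-kernel and feature-learning discriminators

A *normalized kernel* is a continuous positive semidefinite kernel $\kappa$ on $\mathbb S^{d-1}$ with $\kappa(x,x)\le1$. Its reproducing kernel Hilbert space is $\mathcal H_\kappa$. For a signed measure $\rho$, put $\|\rho\|_\kappa^2=\iint\kappa\,d\rho\,d\rho$. Then $|\int h\,d\rho|\le\|h\|_{\mathcal H_\kappa}\|\rho\|_\kappa$, and ${\rm MMD}_\kappa(\mu,\nu)=\|\mu-\nu\|_\kappa$.

As DM show, the IPMs of the unit balls of $\mathcal F_1$ and $\mathcal F_2$ are

$$d_{\mathcal F_1}(\mu,\nu)=\sup_{\theta\in\mathbb S^{d-1}}\Big|\int\sigma(\langle\theta,x\rangle)\,d(\mu-\nu)\Big|,\qquad d_{\mathcal F_2}^2(\mu,\nu)=\int\Big(\int\sigma(\langle\theta,x\rangle)\,d(\mu-\nu)\Big)^2d\tau(\theta).$$

Let $Z_\alpha=\int\sigma(\theta_1)^2d\tau\asymp d^{-\alpha}$. The normalized $\mathcal F_2$ kernel is

$$\kappa_\alpha(x,y)=Z_\alpha^{-1}\int\sigma(\langle\theta,x\rangle)\,\sigma(\langle\theta,y\rangle)\,d\tau(\theta),$$

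so that $d_{\mathcal F_2}=\sqrt{Z_\alpha}\,{\rm MMD}_{\kappa_\alpha}$.

### 3.3 Band-limited approximation

For a continuous $F:\mathbb R\to\mathbb R$ of polynomial growth, let $E_\xi(F)$ be its uniform distance on $\mathbb R$ from the entire functions of exponential type at most $\xi$. Set

$$\beta_\alpha=E_1(s^\alpha\operatorname{sign}s).$$

The number $\beta=\beta_1=0.2801694990\ldots$ is Bernstein's constant (Bernstein, 1938; Varga and Carpenter, 1985).

Let $V_\xi$ be the space of real Schwartz functions whose Fourier transforms have compact support disjoint from $[-\xi,\xi]$. The Hahn–Banach and Paley–Wiener–Schwartz theorems give

$$E_\xi(F)=\sup\Big\{\int F\eta\,ds:\ \eta\in V_\xi,\ \|\eta\|_1=1\Big\},\tag{1}$$

and show that a best approximant exists when this value is finite. If $F^{(n-1)}$ is Lipschitz, the Bohr–Favard inequality (Achieser, 1956, Ch. V) gives

$$E_\xi(F)\le\Big(\frac{\pi}{2\xi}\Big)^n\|F^{(n)}\|_\infty.\tag{2}$$

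In particular, $\beta_\alpha$ is finite. It is positive by (1), because the Fourier transform of $s^\alpha\operatorname{sign}s$ does not vanish away from the origin.

## 4 Fixed kernels as low-pass filters

Fix $\theta\in\mathbb S^{d-1}$. Each $x\ne\pm\theta$ can be written as $x=\tanh(s)\,\theta+\operatorname{sech}(s)\,z$, with $z$ a unit vector orthogonal to $\theta$. The number $s$ is the vertical coordinate of the Mercator projection. For a continuous $f:[-1,1]\to\mathbb R$, define

$$A_\xi(f)=E_\xi(f\circ\tanh),\qquad G_d(\xi)=\frac{\big|\Gamma\big(\frac{d-1+i\xi}2\big)\big|}{\Gamma\big(\frac{d-1}2\big)\,\big|\Gamma\big(1+\frac{i\xi}2\big)\big|}.$$

Lemma 2 shows that $|\log G_d(\xi)-I_d(\xi)|\le5\log\xi$ for $\xi\ge2$, where

$$I_d(\xi)=\frac12\int_0^\xi\arctan\frac du\,du=\frac\xi2\arctan\frac d\xi+\frac d4\log\Big(1+\frac{\xi^2}{d^2}\Big).$$

**The pair $\mu$ and $\nu$.** For $\eta\in L^1(\mathbb R)$, let $\eta^\theta$ be the signed measure on the sphere under which $s$ has density $\eta$ and $z$ is uniform. If $\eta\in V_\xi$ and $\|\eta\|_1=1$, then $\int\eta=0$. Hence

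$$\mu=(2\eta_+)^\theta,\qquad\nu=(2\eta_-)^\theta\tag{3}$$

are probability measures with densities. We choose $\eta$ nearly extremal in (1).

**Theorem 1.** *Let $\xi\ge2$ and let $f:[-1,1]\to\mathbb R$ be continuous.*

*(a) For every normalized kernel $\kappa$ and every $a<A_\xi(f)$, there is a pair of the form (3) with*

$$\int f(\langle\theta,x\rangle)\,d(\mu-\nu)>2a,\qquad{\rm MMD}_\kappa(\mu,\nu)\le\frac4{G_d(\xi)}.$$

*(b) Suppose that $f$ is 1-Lipschitz and $|f|\le1$. Let $\kappa(x,y)=\sum_kw_kP_k(\langle x,y\rangle)$ be a normalized kernel with $w_k\ge w(1+k)^{-2p}$, for some $w>0$ and some integer $p\ge1$. For all $\theta$ and all $\gamma\in(0,1]$, the function $f(\langle\theta,\cdot\rangle)$ is within uniform distance $A_\xi(f)+\gamma$ of an element of $\mathcal H_\kappa$ of norm at most*

$$B=C_p\,w^{-1/2}(\xi^2/\gamma)^{p+1}G_d(\xi).$$

*Consequently, all probability measures $\mu,\nu$ satisfy*

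$$\Big|\int f(\langle\theta,x\rangle)\,d(\mu-\nu)\Big|\le2A_\xi(f)+2\gamma+B\,{\rm MMD}_\kappa(\mu,\nu).$$

*If $f$ is even or odd, the condition on $w_k$ is needed only for $k$ of that parity.*

The same quantities $2A_\xi(f)$ and $G_d(\xi)$ appear in both parts, which is why the exponents below are exact.

The proof is in Appendix B. Its main ingredient is that the functions $\frac d{ds}P_k(\tanh s)$ form an orthogonal basis for a translation-invariant norm on the line, whose Fourier multiplier is $G_d$. This converts estimates on Legendre coefficients into estimates on Fourier transforms, with no loss depending on $d$.

## 5 Optimal separation between the $\mathcal F_1$ and $\mathcal F_2$ IPMs

Since $\tanh s=s+O(s^3)$, the change of coordinate preserves the singularity of $\sigma$ to leading order, and $2A_\xi(\sigma)=\beta_\alpha\xi^{-\alpha}+O(\xi^{-\alpha-2})$. This leads to the following results, proved in Appendix C.

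**Theorem 2.** *Let $0<\varepsilon\le\varepsilon_0$ and $\xi=(\beta_\alpha/\varepsilon)^{1/\alpha}$.*

*(a) For every normalized kernel $\kappa$, there are probability measures $\mu,\nu$ with densities such that*

$$d_{\mathcal F_1}(\mu,\nu)\ge\varepsilon,\qquad{\rm MMD}_\kappa(\mu,\nu)\le\varepsilon^{-C}e^{-I_d(\xi)}.$$

*(b) Every pair with $d_{\mathcal F_1}(\mu,\nu)\ge\varepsilon$ satisfies ${\rm MMD}_{\kappa_\alpha}(\mu,\nu)\ge\varepsilon^Ce^{-I_d(\xi)}$.*

*In particular, uniformly in $d$,*

$$\log\sup_{d_{\mathcal F_1}(\mu,\nu)\ge\varepsilon}\frac{d_{\mathcal F_1}(\mu,\nu)}{d_{\mathcal F_2}(\mu,\nu)}=I_d(\xi)+\frac\alpha2\log d+O\Big(\log\frac1\varepsilon\Big).$$

The integral formula for $I_d$ gives $\frac{\pi\xi}4-\frac{\xi^2}{4d}\le I_d(\xi)\le\frac{\pi\xi}4$. For the ReLU, the ratio is therefore at most

$$\sqrt d\,\varepsilon^{-C}e^{\pi\beta/(4\varepsilon)},\qquad \pi\beta/4=0.2200\ldots,$$

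in every dimension. This exponent is attained once $d\ge\varepsilon^{-2}$.

In the regime considered by DM, we obtain an asymptotic equality. Note that $I_d(\xi)=d\,I_1(\xi/d)$.

**Corollary 1.** *Fix $b>0$ and let $x_b$ solve $I_1(x_b)=b$. As $d\to\infty$,*

$$\sup\big\{d_{\mathcal F_1}(\mu,\nu):d_{\mathcal F_2}(\mu,\nu)\le e^{-bd}\big\}=\frac{\beta_\alpha}{(x_bd)^\alpha}\Big(1+O_b\Big(\frac{\log d}d\Big)\Big).$$

For the ReLU, no exponentially separated sequence, including that of DM, keeps its $\mathcal F_1$ IPM above order $1/d$. An $\mathcal F_1$ IPM of $1/d$ allows an $\mathcal F_2$ IPM of $e^{-(I_1(\beta)+o(1))d}$, where $I_1(\beta)\approx0.2007$, and nothing smaller.

Theorem 1 also gives the constant in the exponent of the approximation bound of Goel et al. (2017), and shows that changing the kernel cannot improve it.

**Corollary 2.** *Let $B_d(\varepsilon)$ be the infimum of the radii $B$ such that, for some normalized kernel $\kappa$, every neuron $\sigma(\langle\theta,\cdot\rangle)$ is within uniform distance $\varepsilon$ of an element of $\mathcal H_\kappa$ of norm at most $B$. For $\varepsilon\le\varepsilon_0$,*

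$$\log B_d(\varepsilon)=I_d\Big(\big(\tfrac{\beta_\alpha}{2\varepsilon}\big)^{1/\alpha}\Big)+O\Big(\log\frac1\varepsilon\Big).$$

## 6 Optimal separation between the $\mathcal F_1$ and $\mathcal F_2$ Stein discrepancies

### 6.1 Stein discrepancies and their normalization

Let $\mu,\nu$ have smooth positive densities. Define the $\mathbb R^d$-valued measure $v=\big(\nabla\log\frac{d\nu}{d\mu}\big)\mu$, where $\nabla$ is the Riemannian gradient. By Stein's identity, the Stein discrepancy of a class of vector fields $h$ equals $\sup_h\sum_i\int h_i\,dv_i$. For the classes $\{\sum_i\|h_i\|^2\le1\}$ used by DM, this gives

$${\rm SD}_{\mathcal F_1}^2=\sum_{i=1}^d\sup_\theta\Big(\int\sigma(\langle\theta,x\rangle)\,dv_i\Big)^2,\qquad{\rm SD}_\kappa^2=\sum_{i=1}^d\|v_i\|_\kappa^2,\qquad{\rm SD}_{\mathcal F_2}=\sqrt{Z_\alpha}\,{\rm SD}_{\kappa_\alpha}.$$

For kernels that are merely continuous, we take the middle formula as the definition.

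Multiplying $\log\frac{d\nu}{d\mu}$ by a constant, and renormalizing $\nu$, rescales all these quantities. Their size is thus meaningful only after a normalization. We call $(\mu,\nu)$ *admissible* if $\|\nabla\log\frac{d\nu}{d\mu}\|\le1$ everywhere.

DM take $\mu=\tau$ and $\nu\propto e^{\gamma P_k(x_d)}\tau$ with $|\gamma|\le1$. For that pair, Cauchy–Schwarz gives

$${\rm SD}_{\mathcal F_1}^2\le\int\|\nabla P_k(x_d)\|^2d\tau=\frac{k(k+d-2)}{N_k}.$$

When $k\asymp d$, both discrepancies are therefore exponentially small. The normalization ${\rm SD}_{\mathcal F_1}=1$ stated in their theorem is not available in that range, although this does not affect their bound on the ratio.

### 6.2 Separation result

**Theorem 3.** *Let $0<\varepsilon\le\varepsilon_0$ and $\xi=(\beta_\alpha/(2\varepsilon))^{1/\alpha}$.*

*(a) For every normalized kernel $\kappa$, there is an admissible pair with*

$${\rm SD}_{\mathcal F_1}(\mu,\nu)\ge\varepsilon,\qquad{\rm SD}_\kappa(\mu,\nu)\le\varepsilon^{-C}e^{-I_d(\xi)}.$$

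*(b) Every admissible pair with ${\rm SD}_{\mathcal F_1}(\mu,\nu)\ge\varepsilon$ satisfies ${\rm SD}_{\kappa_\alpha}(\mu,\nu)\ge\varepsilon^Ce^{-I_d(\xi)}$.*

For the ReLU and large $d$, this gives admissible pairs with ${\rm SD}_{\mathcal F_1}\ge1/(2d)$ and ${\rm SD}_{\mathcal F_2}\le e^{-d/5}$.

The construction, in Appendix D, makes $v$ point along the meridians and oscillate at high Mercator frequency. Part (b) uses only that the Fisher divergence is at most one, so the theorem also holds under that normalization.

## 7 Bounds on the max-sliced Wasserstein distance by fixed kernels

DM relate the $\mathcal F_1$ IPM to the max-sliced Wasserstein distance

$$\overline{\mathcal W}_{1,1}(\mu,\nu)=\sup_\theta\ \sup_{{\rm Lip}(f)\le1}\int f(\langle\theta,x\rangle)\,d(\mu-\nu).$$

This discriminator learns the activation as well as the direction. The Bohr–Favard constant now takes the place of Bernstein's.

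**Theorem 4.** *Let $0<\varepsilon\le\varepsilon_0$.*

*(a) For every normalized kernel $\kappa$, there is a pair on $\mathbb S^{d-1}$ with $\overline{\mathcal W}_{1,1}(\mu,\nu)\ge\varepsilon$ and*

$${\rm MMD}_\kappa(\mu,\nu)\le\varepsilon^{-C}\exp\big(-(1-C\varepsilon^{2/3})\,I_d(\pi/\varepsilon)\big).$$

*(b) For $\kappa=(\kappa_1+\kappa_2)/2$, every pair with $\overline{\mathcal W}_{1,1}(\mu,\nu)\ge\varepsilon$ satisfies*

$${\rm MMD}_\kappa(\mu,\nu)\ge\varepsilon^Ce^{-I_d(\pi/\varepsilon)}.$$

Two kernels are mixed in (b) because each $\kappa_\alpha$ misses the high-degree harmonics of one parity. Thus the best guarantee that fixed kernels can offer uniformly in the dimension is $\exp(-(\pi^2/4+o(1))/\varepsilon)$. The proof is in Appendix E.

## 8 Conclusions and discussion

The high-frequency explanation proposed by DM can be made exact once frequency is measured in the Mercator coordinate. Seeing frequency $\xi$ in an unknown direction costs a fixed kernel a factor $e^{I_d(\xi)}$, and the $\mathcal F_2$ kernel pays no more than this, up to polynomial factors. The discriminator class enters only through a constant from approximation theory on the line.

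We have not determined the polynomial prefactor. It matters in bounded dimension, and for analytic activations, where $A_\xi(f)$ is itself exponentially small. The constructions in Theorems 2(a) and 4(a) apply unchanged on the unit ball with biased neurons, but we have not shown that the biased $\mathcal F_2$ kernel matches them there. It would also be interesting to extend Theorem 1 to functions of several directions.

## Appendix A. Preliminaries

**Legendre polynomials.** We use the following facts (Atkinson and Han, 2012, Ch. 2). We have $|P_k|\le1$ on $[-1,1]$. If $\tau_1$ is the law of $x_1$ under $\tau$, then $N_k\int P_jP_k\,d\tau_1=\delta_{jk}$. Moreover,

$$(2k+d-2)\,tP_k=(k+d-2)P_{k+1}+kP_{k-1},\tag{4}$$

$$(1-t^2)P_k'=\ell_k(P_{k-1}-P_{k+1}),\qquad\ell_k=\Big(\frac1k+\frac1{k+d-2}\Big)^{-1}\quad(k\ge1).\tag{5}$$

Note that $k/2\le\ell_k\le k$ and $\ell_k\le\ell_{k+1}\le2\ell_k$. The operator

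$$\mathcal L=-\frac1{d-1}\big((1-t^2)\partial_t^2-(d-1)t\,\partial_t\big)$$

is symmetric on $C^\infty[-1,1]\subset L^2(\tau_1)$. It has $P_k$ as an eigenfunction, with eigenvalue $k(k+d-2)/(d-1)\ge k$.

**Invariant kernels.** Every rotation-invariant normalized kernel has the form $\sum_kw_kP_k(\langle x,y\rangle)$, with $w_k\ge0$ and $\sum_k w_k\le1$ (Schoenberg, 1942). By the addition theorem, the function $\sum_ka_kP_k(\langle\theta,\cdot\rangle)$ has squared norm $\sum_ka_k^2/w_k$ in the Hilbert space of this kernel.

**Continuous Hahn polynomials.** Let $a,b>0$. The weight $\frac1{2\pi}|\Gamma(a+ix)\Gamma(b+ix)|^2$ on $\mathbb R$ has total mass $\Gamma(2a)\Gamma(2b)\Gamma(a+b)^2/\Gamma(2a+2b)$. Its monic orthogonal polynomials satisfy

$$xp_n=p_{n+1}+\frac{n(n+2a-1)(n+2b-1)(n+2a+2b-2)}{4(2n+2a+2b-3)(2n+2a+2b-1)}\,p_{n-1}\tag{6}$$

(Askey and Wilson, 1982; Koekoek et al., 2010, §9.4).

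**Entire functions.** If $g$ has exponential type at most $\xi$ and is bounded on $\mathbb R$, then $|g(s+iy)|\le\|g\|_\infty e^{\xi|y|}$ and $\|g'\|_\infty\le\xi\|g\|_\infty$ (Boas, 1954).

## Appendix B. Proofs of Section 4

Write $G=G_d$. For $\eta\in L^1(\mathbb R)$, put $\eta_k=\int P_k(\tanh s)\,\eta(s)\,ds$.

**Lemma 1.** *For every normalized kernel $\kappa$, we have $\int\|\eta^\theta\|_\kappa^2\,d\tau(\theta)\le\sup_{k\ge0}\eta_k^2$.*

*Proof.* The left side equals $\|\eta^\theta\|_{\bar\kappa}^2$ for any $\theta$, where $\bar\kappa=\sum_kw_kP_k$ is the average of $\kappa$ over rotations.

The function $x\mapsto\int P_k(\langle x,y\rangle)\,d\eta^\theta(y)$ is a spherical harmonic of degree $k$. It is invariant under the rotations fixing $\theta$, and it takes the value $\eta_k$ at $\theta$. It is therefore $\eta_kP_k(\langle\theta,x\rangle)$. Hence $\|\eta^\theta\|_{\bar\kappa}^2=\sum_kw_k\eta_k^2$. ∎

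**Lemma 2.** *The function $G$ is even and $G(0)=1$. On $[0,\infty)$, the function $G(\omega)^2/(4+\omega^2)$ is nondecreasing and $0\le(\log G)'\le\pi/4$. For $\xi\ge2$, we have $|\log G(\xi)-I_d(\xi)|\le5\log\xi$.*

*Proof.* The product formula for $|\Gamma|$ gives

$$G(\omega)^2=\prod_{j\ge0}\frac{1+\omega^2/(2+2j)^2}{1+\omega^2/(d-1+2j)^2}=\Big(1+\frac{\omega^2}4\Big)\prod_{j\ge0}\frac{1+\omega^2/(4+2j)^2}{1+\omega^2/(d-1+2j)^2}.$$

Since $d-1\ge4$, each factor in the last product is nondecreasing on $[0,\infty)$.

Fix $\omega>0$. Put $\psi(x)=\omega/(x^2+\omega^2)\le1/\omega$ and $\Sigma(a)=\sum_{j\ge0}\psi(a+2j)$. Then

$$(\log G)'(\omega)=\Sigma(2)-\Sigma(d-1),\qquad I_d'(\omega)=\frac12\int_0^d\psi.$$

As $\psi$ decreases, we have $\Sigma(2)\le\frac12\int_0^\infty\psi=\frac\pi4$ and $0\le\Sigma(a)-\frac12\int_a^\infty\psi\le1/\omega$. Thus $|(\log G)'-I_d'|\le\min\{\pi/4,\,3/\omega\}$. Integration gives the bound $1+3\log\xi\le5\log\xi$. ∎

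Define

$$q_k(s)=\frac d{ds}P_k(\tanh s),\qquad\|u\|_G^2=\frac1{2\pi}\int|\hat u|^2G^2\,d\omega.$$

The $q_k$ are Schwartz functions. Since $G\ge1$, we have $\|u\|_2\le\|u\|_G$.

**Lemma 3.** *The functions $G\hat q_k/\sqrt{2\ell_k}$, $k\ge1$, form an orthonormal basis of $L^2(\mathbb R,d\omega/2\pi)$. Consequently:*

*(a) Every real Schwartz function $u$ satisfies*

$$\sum_{k\ge1}\frac1{\ell_k}\Big(\int q_ku\Big)^2=\frac1\pi\int\frac{|\hat u|^2}{G^2}\,d\omega.$$

*(b) Let $h=\sum_ka_kP_k\in C^\infty[-1,1]$ and $H=h\circ\tanh$. If $\|H'\|_G<\infty$, then $\|H'\|_G^2=\sum_{k\ge1}2\ell_ka_k^2$.*

*Proof.* By (5), $q_k=\ell_k(P_{k-1}-P_{k+1})\circ\tanh$. Differentiating gives $q_k'=\ell_k(q_{k-1}-q_{k+1})$, with $q_0=0$. Also $q_1=\operatorname{sech}^2$, so

$$\hat q_1(\omega)=\frac{\pi\omega}{\sinh(\pi\omega/2)}=2|\Gamma(1+i\omega/2)|^2.$$

Taking Fourier transforms of the recurrence, we obtain

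$$\hat q_{n+1}=\frac{(-i)^n}{\ell_1\cdots\ell_n}R_n\,\hat q_1,\qquad\omega R_n=R_{n+1}+\ell_n\ell_{n+1}R_{n-1},\qquad R_0=1,\quad R_1=\omega.$$

For $a=1$ and $b=(d-1)/2$, the coefficient in (6) is

$$\frac{n(n+1)(n+d-2)(n+d-1)}{4(2n+d-2)(2n+d)}=\frac{\ell_n\ell_{n+1}}4.$$

Hence $R_n(\omega)=2^np_n(\omega/2)$. The $R_n$ are thus the monic orthogonal polynomials of the weight

$$\frac{\hat q_1^2G^2}{2\pi}=\frac4{2\pi\,\Gamma(b)^2}\,|\Gamma(1+i\omega/2)\,\Gamma(b+i\omega/2)|^2.$$

Its total mass is $8b^2/(2b(2b+1))=2(d-1)/d=2\ell_1$. The squared norm of $R_n$ is therefore $2\ell_1\prod_{j=1}^n\ell_j\ell_{j+1}$, which gives $\|q_{n+1}\|_G^2=2\ell_{n+1}$.

The weight is positive and decays exponentially, so polynomials are dense in its $L^2$ space. This proves completeness. Part (a) is Parseval's identity for $\hat u/G$.

For (b), expand $H'=\sum_jc_jq_j$ in the norm $\|\cdot\|_G$. The series also converges in $L^2(\mathbb R)$. For $k\ge1$, let $Q_k(s)=N_k\int_{\tanh s}^1P_k\,d\tau_1$, which decays exponentially at both ends. Integration by parts gives $\int H'Q_k=a_k$ and $\int q_jQ_k=\delta_{jk}$. So $c_k=a_k$, and (b) follows. ∎

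The next lemma shows that a spectral gap makes all Legendre moments small at once.

**Lemma 4.** *If $\xi\ge2$, $\eta\in V_\xi$ and $\|\eta\|_1\le1$, then $|\eta_k|\le2/G(\xi)$ for all $k\ge0$.*

*Proof.* We have $\eta_0=0$. Let $u\in V_\xi$ be the primitive of $\eta$. For $k\ge1$,

$$\eta_k=-\int q_ku,\qquad y_k:=\int q_k\eta=\ell_k(\eta_{k-1}-\eta_{k+1}).$$

Since $|\hat\eta|\le\mathbf 1_{|\omega|>\xi}$, Lemmas 3(a) and 2 give

$$\sum_{k\ge1}\frac{y_k^2}{\ell_k}\le\frac2{\pi G(\xi)^2}\int_\xi^\infty\frac{4+\xi^2}{4+\omega^2}\,d\omega\le\frac{4\xi}{\pi G(\xi)^2}=:Y.$$

As $|\hat u|\le|\hat\eta|/\xi$, they also give $\sum_{k\ge1}\eta_k^2/\ell_k\le Y/\xi^2$. Because $\ell_k\le k$, this forces $\liminf\eta_k^2=0$ along each parity class.

We can therefore telescope the identity $\eta_{k-1}^2-\eta_{k+1}^2=y_k(\eta_{k-1}+\eta_{k+1})/\ell_k$ over $k=n+1,n+3,\dots$. With Cauchy–Schwarz and $\ell_k\le\ell_{k+1}\le2\ell_k$, this yields

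$$\eta_n^2\le\sum_{k\ge1}\frac{|y_k|\,(|\eta_{k-1}|+|\eta_{k+1}|)}{\ell_k}\le(1+\sqrt2)\frac Y\xi\le\frac4{G(\xi)^2}.\qquad∎$$

**Proof of Theorem 1(a).** By (1), choose $\eta\in V_\xi$ with $\|\eta\|_1=1$ and $\int f(\tanh s)\,\eta\,ds>a$. The pair (3) has $\mu-\nu=2\eta^\theta$, so the first inequality holds for every $\theta$. By Lemmas 1 and 4, the second holds for some $\theta$. ∎

**Proof of Theorem 1(b).** Let $F=f\circ\tanh$, and let $g$ be a real best approximant of $F$ of type at most $\xi$. Then $\|g\|_\infty\le2$ and $\|g'\|_\infty\le2\xi$. We cut $g$ off near the poles with a Gaussian window.

*The approximant.* Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Define $L$ by $e^{2L}=4e^2/\gamma$, and put

$$\chi_\pm(s)=\Phi(\pm s-L),\qquad\chi(s)=1-\chi_+(s)-\chi_-(s)=\int_{-L}^L\phi(s-r)\,dr,$$

$$H=\chi g+f(1)\chi_++f(-1)\chi_-.$$

We have $|F(s)-f(\pm1)|\le2e^{\mp2s}$, and $\Phi(x)\le e^{2+2x}$ by the Chernoff bound. Hence

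$$\|F-H\|_\infty\le A_\xi(f)+4e^{2-2L}=A_\xi(f)+\gamma.$$

As $s\to\pm\infty$, the function $H-f(\pm1)$ and all its derivatives decay faster than any exponential. So $H=h\circ\tanh$ for some $h=\sum_ka_kP_k\in C^\infty[-1,1]$, and $|a_0|\le3$.

*One wave packet.* Let $\tilde g$ have type at most $\xi$ and $\|\tilde g\|_\infty\le1$. Set $u_r=\phi(\cdot-r)\tilde g$. Shifting the contour of the Fourier integral by a distance $y\ge0$ gives $|\hat u_r(\omega)|\le e^{y^2/2+\xi y-|\omega|y}$. Optimizing in $y$,

$$|\hat u_r(\omega)|\le e^{-(|\omega|-\xi)_+^2/2}.$$

By Lemma 2, $G(\omega)\le G(\xi)e^{\pi(|\omega|-\xi)_+/4}$. Therefore, for every $r\in\mathbb R$ and every integer $n\ge0$,

$$\|u_r^{(n)}\|_G\le C_n\,\xi^{n+1/2}G(\xi).\tag{7}$$

*Decay of the coefficients.* In the coordinate $s$,

$$\mathcal L=-\frac1{d-1}\big(\cosh^2s\,\partial_s^2-(d-3)\sinh s\cosh s\,\partial_s\big).$$

Both $\frac1{d-1}$ and $\frac{d-3}{d-1}$ lie in $[0,1]$. It follows that $(\mathcal L^pH)'=TH'$ for an operator of the form

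$$Tu=\sum_{|j|\le p}\ \sum_{n=0}^{2p}c_{jn}\,\partial_s^n(e^{2js}u),\qquad|c_{jn}|\le C_p.$$

Since $e^{2js}u_r=e^{2jr+2j^2}u_{r+2j}$, the bound (7) gives

$$\|Tu_r\|_G\le C_pe^{2pL}\xi^{2p+1/2}G(\xi)\qquad(|r|\le L).$$

Now

$$H'=\int_{-L}^L\phi(\cdot-r)\,g'\,dr+\phi(\cdot-L)(f(1)-g)-\phi(\cdot+L)(f(-1)-g)$$

is a superposition of such packets, with total weight at most $4L\xi+6$. Apply Lemma 3(b) to $\mathcal L^ph$. Its $k$-th coefficient has modulus at least $k^p|a_k|$, and $2\ell_k\ge1$, so

$$\Big(\sum_{k\ge1}k^{2p}a_k^2\Big)^{1/2}\le\|TH'\|_G\le C_p(\xi^2/\gamma)^{p+1}G(\xi).$$

The squared norm of $h(\langle\theta,\cdot\rangle)$ in $\mathcal H_\kappa$ is $\sum_ka_k^2/w_k$, which gives the bound $B$. If $f$ is even or odd, replace $h$ by its even or odd part. The inequality for $\mu,\nu$ follows from $\|\mu-\nu\|_{\rm TV}\le2$. ∎

## Appendix C. Proofs of Section 5

**Lemma 5.** *Write $\kappa_\alpha=\sum_kw_kP_k$. Then $w_k\ge c(1+k)^{-2\alpha-3}$ whenever $k\le\alpha$ or $k\not\equiv\alpha\pmod2$.*

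*Proof.* By the Funk–Hecke formula, $w_k=N_k\lambda_k^2/Z_\alpha$, where

$$\lambda_k=\int\sigma P_k\,d\tau_1=\frac{\Gamma(\alpha+1)\,\Gamma(d/2)}{2^{\alpha+1}\,\Gamma\big(\frac{\alpha-k}2+1\big)\,\Gamma\big(\frac{\alpha+k+d}2\big)}.$$

This standard evaluation follows from Rodrigues' formula for real $\alpha>k$, and then for all $\alpha>0$ by analytic continuation (compare Bach, 2017, App. D.2).

We have $\lambda_0\asymp d^{-\alpha/2}$, $\lambda_1\asymp d^{-(\alpha+1)/2}$, $N_0=1$ and $N_1=d$. So $w_0,w_1\ge c$. Next, $\lambda_{k+2}=\frac{\alpha-k}{k+d+\alpha}\lambda_k$. When $w_k\neq0$, this gives

$$\frac{w_{k+2}}{w_k}=\frac{(k-\alpha)^2}{(k+1)(k+2)}\cdot\frac{(k+d-1)(k+d-2)}{(k+d+\alpha)^2}\cdot\frac{2k+d+2}{2k+d-2}\ \ge\ \Big(\frac{k-\alpha}{k+\alpha+3}\Big)^2.$$

Here we bounded the middle factor, which increases with $d$, by its value at $d=3$.

The right side is independent of $d$ and vanishes only at $k=\alpha$. For large $k$ it equals $1-2(2\alpha+3)/k+O(k^{-2})$. Multiplying along a parity class proves the lemma. ∎

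**Lemma 6.** *Let $\xi\ge C$ and $\delta=\frac12\beta_\alpha\xi^{-\alpha}$.*

*(a) For $f=\sigma$ and for $f=(1-t^2)\sigma$, we have $A_{\xi-1}(f)>\delta+c\xi^{-\alpha-1}$.*

*(b) Every neuron $\sigma(\langle\theta,\cdot\rangle)$ is within uniform distance $\delta-c\xi^{-\alpha-1}$ of an element of $\mathcal H_{\kappa_\alpha}$ of norm at most $\xi^Ce^{I_d(\xi)}$. Hence every signed measure $\rho$ satisfies*

$$\sup_\theta\Big|\int\sigma(\langle\theta,x\rangle)\,d\rho\Big|\le(\delta-c\xi^{-\alpha-1})\|\rho\|_{\rm TV}+\xi^Ce^{I_d(\xi)}\|\rho\|_{\kappa_\alpha}.\tag{8}$$

*Proof.* Write $\sigma(t)=\frac12t^\alpha+\sigma_*(t)$, with $\sigma_*(t)=\frac12t^\alpha\operatorname{sign}t$. By (1), $E_\xi$ is a seminorm that vanishes on polynomials. By scaling, $E_\xi(\sigma)=E_\xi(\sigma_*)=\frac12\beta_\alpha\xi^{-\alpha}$.

Consider the three functions

$$\sigma(\tanh s)-\sigma(s),\qquad\operatorname{sech}^2(s)\,\sigma(\tanh s)-\sigma(s),\qquad\sigma_*(\tanh s)-\sigma_*(s).$$

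Each is smooth on the two closed half-lines and is $O(|s|^{\alpha+2})$ at zero. Each has a bounded derivative of order $\alpha+2$. By (2), for $f\in\{\sigma,\,(1-t^2)\sigma,\,\sigma_*\}$,

$$A_\xi(f)=\tfrac12\beta_\alpha\xi^{-\alpha}+O(\xi^{-\alpha-2}).$$

Evaluating this at $\xi-1$ proves (a). Evaluating it at $\xi+1$ gives $A_{\xi+1}(\sigma_*)\le\delta-2c\xi^{-\alpha-1}$.

The function $\sigma_*/\alpha$ is 1-Lipschitz and has the parity of $\alpha+1$. Lemma 5 lets us apply Theorem 1(b) to it, with frequency $\xi+1$, $p=\alpha+2$ and $\gamma=c\xi^{-\alpha-1}/\alpha$. By Lemma 2, the resulting approximant of $\sigma_*$ has norm at most $\xi^Ce^{I_d(\xi)}$.

Finally, $\langle x,y\rangle^\alpha$ is a normalized kernel, so $t^\alpha$ is a convex combination of $P_0,\dots,P_\alpha$. By Lemma 5, $\langle\theta,\cdot\rangle^\alpha$ has norm at most $C$ in $\mathcal H_{\kappa_\alpha}$. Adding half of it to the approximant proves (b). ∎

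**Proof of Theorem 2.** Here $\varepsilon=2\delta$.

For (a), apply Theorem 1(a) with $f=\sigma$, frequency $\xi-1$ and $a=\delta$, as Lemma 6(a) allows. Lemma 2 gives $4/G(\xi-1)\le\varepsilon^{-C}e^{-I_d(\xi)}$.

For (b), apply (8) to $\rho=\mu-\nu$:

$$\varepsilon\le\varepsilon-2c\xi^{-\alpha-1}+\xi^Ce^{I_d(\xi)}\,{\rm MMD}_{\kappa_\alpha}(\mu,\nu).$$

Rearranging gives the claim. The formula for the ratio follows from $\varepsilon\le d_{\mathcal F_1}\le1$ and $Z_\alpha\asymp d^{-\alpha}$. ∎

**Proof of Corollary 1.** The function $I_1$ increases from $0$ to $\infty$, so $x_b$ is well defined. Let $\xi_\pm=x_bd\pm K\log d$. Then

$$I_d(\xi_\pm)=bd\pm KI_1'(x_b)\log d+o(1),\qquad I_1'(x_b)>0.$$

Choose $K$, depending on $\alpha$ and $b$, large enough to absorb the polynomial factors in Theorem 2 and the factor $\sqrt{Z_\alpha}$. Part (a) shows that the supremum is at least $\beta_\alpha\xi_+^{-\alpha}$. Part (b) shows that it is at most $\beta_\alpha\xi_-^{-\alpha}$. ∎

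**Proof of Corollary 2.** Choose $\xi$ so that $\delta=\varepsilon$. The upper bound is Lemma 6(b).

Conversely, suppose that a kernel $\kappa$ achieves radius $B$. By Lemma 6(a) and Theorem 1(a), some $\theta,\mu,\nu$ satisfy

$$2\varepsilon+2c\xi^{-\alpha-1}<\int\sigma(\langle\theta,x\rangle)\,d(\mu-\nu)\le2\varepsilon+\frac{4B}{G(\xi-1)}.$$

Lemma 2 completes the proof. ∎

## Appendix D. Proofs of Section 6

**Proof of Theorem 3.** Here $\varepsilon=\delta$ in the notation of Lemma 6.

*(a)* By (1) and Lemma 6(a), there is $\eta\in V_{\xi-1}$ with

$$\|\eta\|_1<1,\qquad\int\operatorname{sech}^2(s)\,\sigma(\tanh s)\,\eta(s)\,ds>\varepsilon.\tag{9}$$

Multiply $\eta$ by a smooth cutoff equal to one on a long interval, and keep the name $\eta$. The change can be made arbitrarily small in $L^1$. By Lemma 4 and $|P_k|\le1$, we obtain $\eta\in C_c^\infty(\mathbb R)$ satisfying (9) and

$$\sup_k|\eta_k|\le\frac3{G(\xi-1)}.$$

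By (4), the function $\zeta=\eta\cdot\tanh$ also satisfies $\sup_k|\zeta_k|\le3/G(\xi-1)$.

Write $t=\langle\theta,x\rangle$ and $\eta^\theta=r(t)\,\tau$. Then $r\in C_c^\infty(-1,1)$ and $\int|r|\,d\tau_1<1$. Choose $a>0$ so that $m=\sqrt{r^2+a^2}$ satisfies $\int m\,d\tau_1=1$. Define

$$\mu=m(t)\,\tau,\qquad\nu\propto e^{U(t)}\mu,\qquad U(t)=\int_0^t\frac rm.$$

Both densities are smooth and positive. We have $\nabla\log\frac{d\nu}{d\mu}=\frac rm(\theta-tx)$, whose norm is at most one. So the pair is admissible, and

$$v=(\theta-tx)\,\eta^\theta=\theta\,\eta^\theta-x\,\zeta^\theta.$$

Using the neuron with direction $\theta$ in every coordinate, and then (9),

$${\rm SD}_{\mathcal F_1}\ge\Big\|\int\sigma(t)\,dv\Big\|\ge\Big\langle\theta,\int\sigma(t)\,dv\Big\rangle=\int(1-t^2)\,\sigma(t)\,d\eta^\theta>\varepsilon.$$

The kernel $\kappa'(x,y)=\kappa(x,y)\langle x,y\rangle$ is normalized, and

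$${\rm SD}_\kappa^2\le2\sum_i\theta_i^2\|\eta^\theta\|_\kappa^2+2\sum_i\|x_i\zeta^\theta\|_\kappa^2=2\|\eta^\theta\|_\kappa^2+2\|\zeta^\theta\|_{\kappa'}^2.$$

By Lemma 1, the average of the right side over $\theta$ is at most $36/G(\xi-1)^2$. Some $\theta$ therefore gives ${\rm SD}_\kappa\le6/G(\xi-1)\le\varepsilon^{-C}e^{-I_d(\xi)}$.

*(b)* By Cauchy–Schwarz,

$$\sum_i\|v_i\|_{\rm TV}^2\le\int\Big\|\nabla\log\frac{d\nu}{d\mu}\Big\|^2d\mu\le1.$$

Apply (8) to each $v_i$ and take Euclidean norms over $i$. This gives

$$\varepsilon\le{\rm SD}_{\mathcal F_1}\le\varepsilon-c\xi^{-\alpha-1}+\xi^Ce^{I_d(\xi)}\,{\rm SD}_{\kappa_\alpha},$$

and the claim follows. ∎

## Appendix E. Proofs of Section 7

**Lemma 7.** *For every $\xi\ge2$, there is a 1-Lipschitz $f$ with $A_\xi(f)\ge\frac\pi{2\xi}(1-C\xi^{-2/3})$.*

*Proof.* Put $M=\xi^{1/3}$, $\Lambda=\xi+2M$ and $S(s)=\operatorname{sign}\sin(\Lambda s)$. Let $f(t)=\int_0^tS(\operatorname{artanh}y)\,dy$. Then $f$ is 1-Lipschitz, and $F=f\circ\tanh$ has $F'=S\operatorname{sech}^2$.

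Fix a Schwartz function $b_0\ge0$ with $\int b_0=1$ and $\operatorname{supp}\hat b_0\subset[-1,1]$. Set $b(s)=Mb_0(Ms)$, and let $\eta$ be the finite signed measure $-(bS)'$.

The frequencies of $S$ are the odd multiples of $\Lambda$, so $\hat\eta$ vanishes for $|\omega|<\xi+M$. Hence $\eta$ annihilates every bounded entire function of type at most $\xi$, and

$$\int F\,d\eta\le A_\xi(f)\,\|\eta\|_{\rm TV}.$$

Integrating by parts and using $\operatorname{sech}^2s\ge1-s^2$,

$$\int F\,d\eta=\int b\operatorname{sech}^2\ge1-CM^{-2}.$$

By Poisson summation, since $M<2\Lambda$,

$$\|\eta\|_{\rm TV}\le\|b'\|_1+2\sum_{j\in\mathbb Z}b(j\pi/\Lambda)=M\|b_0'\|_1+\frac{2\Lambda}\pi\le\frac{2\xi}\pi\big(1+C\xi^{-2/3}\big).$$

Dividing the two estimates proves the lemma. ∎

**Proof of Theorem 4.**

*(a)* Take $\xi=(1-K\varepsilon^{2/3})\pi/\varepsilon$, with $K$ a large absolute constant. The function in Lemma 7 then has $A_\xi(f)>\varepsilon/2$. Theorem 1(a) and Lemma 2 give a pair with $\overline{\mathcal W}_{1,1}>\varepsilon$ and ${\rm MMD}_\kappa\le\varepsilon^{-C}e^{-I_d(\xi)}$. Since $I_d$ is concave and $I_d(0)=0$,

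$$I_d(\xi)\ge(1-K\varepsilon^{2/3})\,I_d(\pi/\varepsilon).$$

*(b)* By Lemma 5 with $\alpha=1$ and $\alpha=2$, the kernel $(\kappa_1+\kappa_2)/2$ satisfies the hypothesis of Theorem 1(b) for all $k$, with $p=4$.

In the definition of $\overline{\mathcal W}_{1,1}$ we may assume $f(0)=0$, so that $|f|\le1$ on $[-1,1]$. The function $f\circ\tanh$ is 1-Lipschitz. For $\xi=\pi/\varepsilon+1$, inequality (2) therefore gives

$$2A_\xi(f)\le\frac\pi\xi\le\varepsilon-\frac{\varepsilon^2}5.$$

Apply Theorem 1(b) with $\gamma=\varepsilon^2/20$, use Lemma 2, and take the supremum over $f$ and $\theta$:

$$\overline{\mathcal W}_{1,1}(\mu,\nu)\le\varepsilon-\frac{\varepsilon^2}{10}+\varepsilon^{-C}e^{I_d(\pi/\varepsilon)}\,{\rm MMD}_\kappa(\mu,\nu).$$

If the left side is at least $\varepsilon$, rearranging gives the claim. ∎
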